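\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{enumerate}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\U}{\mathcal U}
\newcommand{\Opt}{\mathcal O}
\newcommand{\LF}{\mathcal L_F}
\newcommand{\Ch}{\mathrm{Ch}}
\newcommand{\lip}[1]{\|#1\|_{\mathrm{Lip}}}
\newcommand{\sm}[1]{\langle #1\rangle}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\dv}{div}

\newtheorem{thm}{Theorem}
\newtheorem{assum}[thm]{Assumption}
\newtheorem{rem}[thm]{Remark}
\newtheorem{lem}[thm]{Lemma}

\begin{document}
\title{Control Synthesis via Convex Relaxations without Uniqueness:\\ Strong Convergence and Its Limits}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper studies the recovery of an optimal control from the semidefinite relaxations of a fixed-horizon, control-affine optimal control problem.
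The data are polynomial, the input lies in a box, the running cost is convex in the input, and the state and terminal constraints include a ball constraint.
Zhao, Mohan and Vasudevan obtained weak convergence along a subsequence when the optimal control is unique.
We add a small random quadratic term to the relaxation and round its solution to a polynomial control that respects the input bounds.
If the weight of this term decays slowly enough, then almost surely the whole sequence of controls converges to one optimal control in every $L^q$, $q<\infty$, with no uniqueness assumption.
When all state and terminal constraints are shifted by a common level, one explicit choice of parameters works at every interior feasible level outside a set of Hausdorff dimension zero, and the controls eventually satisfy all constraints exactly.
At relaxation order $k$, the rounding loses $O(\log k/k)$ in the objective and in the constraint residuals along the true trajectory.
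Two examples show that this order is optimal uniformly in the initial state, and that no rule depending semi-algebraically on the data converges strongly on all problems with a unique optimal control.
\end{abstract}

\section{Introduction}

Steering a nonlinear system to a target at least cost, while keeping its state in a prescribed set, is a nonconvex problem, and local methods cannot certify that they have solved it.
Occupation measures turn it into an infinite-dimensional linear program \cite{vinter}.
For polynomial data this program is approximated by a hierarchy of Semi-Definite Programs (SDPs) whose values increase to the optimal cost \cite{lhpt}.
Rates for such values have been obtained under regularity assumptions \cite{khj17,stl,gm}, and optimal rates for static polynomial optimization were announced recently \cite{blom}.

Much less is known about the controls.
Building on \cite{mvtt}, Zhao, Mohan and Vasudevan \cite{zmv} compute a polynomial law from each SDP by solving a linear system; they treat hybrid systems in \cite{zmv2}.
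Their convergence theorem assumes that the optimal pair is unique and that the SDP solutions are moments of measures.
It concludes that the products of the laws with these measures converge weakly along a subsequence.
It does not address the cost or the admissibility of the trajectory that a law produces.
The controllers of \cite{khj16} are asymptotically optimal, but under smoothness assumptions.
The methods of \cite{claeys,marx} reconstruct a graph from moments, and \cite{ahkm} handles several optima by first selecting an extreme optimal measure with a random linear objective.
To our knowledge, none of these results gives strongly convergent controls, together with constraint guarantees for their trajectories, when the optimum is not unique.

This paper makes three contributions.
All of them concern fixed-horizon, control-affine polynomial problems that have box inputs, a cost convex in the input, and a ball among the state and terminal constraints.
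First, we round any feasible point of the SDP of order $k$ to a single polynomial control with values in the box.
Its trajectory violates the constraints by $O(\log k/k)$ at every time.
If the cost is also convex in the input near the state set, the cost of this control exceeds the SDP objective by $O(\log k/k)$ (Theorem \ref{thm:round}).
Second, we prove that after a slowly vanishing random regularization, the whole sequence of controls almost surely converges strongly to an optimal control (Theorem \ref{thm:main}).
Neither uniqueness nor representing measures are needed.
A suitable decay exists for every problem.
One explicit decay, with slightly tightened constraints, works at all interior feasible constraint levels outside a set of Hausdorff dimension zero, and there it yields exactly admissible controls (Theorem \ref{thm:exact}).
Third, we show that the order $\log k/k$ cannot be improved uniformly in the initial state (Theorem \ref{thm:sharp}).
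We also show that no semi-algebraic rule converges strongly under the hypotheses of \cite{zmv} alone (Theorem \ref{thm:no}).

Our extraction is different from the linear formula of \cite{zmv}, about which we make no claim.
It returns a polynomial in time, and it requires sampling and the integration of differential equations, which we treat as exact.
Several of its ingredients are known.
Squared polynomial kernels are used in static optimization in \cite{ff,gkv}.
Following the flow of a mollified continuity equation is the method behind the superposition principle \cite[Chapter 8]{ags}.
Selection by a vanishing quadratic term is Tikhonov's method \cite{dz}, and uniqueness after a random perturbation comes from almost everywhere differentiability, as in \cite{aron}.
Varying the constraint level is a form of the monotonicity trick \cite{struwe}.
The link between regularizability and the first Baire class is due to Vinokurov \cite{vino}.

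Section \ref{sec:prelim} fixes the problem.
Section \ref{sec:inf} studies its set of solutions.
Section \ref{sec:num} describes the SDPs and the extraction, and proves convergence.
Section \ref{sec:ex} contains the two examples.

\section{Preliminaries}
\label{sec:prelim}

This section collects the notation and the standing assumptions.

\subsection{Notation}

The polynomials in $z$ of degree at most $k$ form the space $\R_k[z]$.
The cone $Q_{2k}(\varphi_1,\dots,\varphi_l)$ consists of the sums $s_0+\sum_i s_i\varphi_i$ in which each $s_i$ is a sum of squares and each term has degree at most $2k$.
We write $\Ch_r$ for the Chebyshev polynomial of the first kind of degree $r$, and $\|\cdot\|_2$ and $(\cdot,\cdot)$ for the norm and inner product of $L^2([0,T];\R^m)$.
Weak convergence of controls refers to this space.
The input set is $U=[-1,1]^m$, to which any box can be rescaled, and $\Pi$ is the projection onto $U$.
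The letters $C$ and $c$ denote positive constants that are independent of $k$ and may change between occurrences.

\subsection{Problem Formulation}

Fix $T>0$ and $x_0\in\R^n$, and consider
\begin{equation}
\dot x=f(t,x)+g(t,x)u=:F(t,x,u),\qquad x(0)=x_0 .
\end{equation}
A control is a measurable map $u:[0,T]\to U$, and $x_u$ is its trajectory.
For $\delta\in\R$ put
\[
X^\delta=\{x: h_{X_i}(x)\ge-\delta,\ i\le n_X\},\qquad
X_T^\delta=\{x: h_{T_i}(x)\ge-\delta,\ i\le n_T\}.
\]
The state and target sets are $X=X^0$ and $X_T=X_T^0$.
Let $\U^\delta$ be the set of controls whose trajectory exists on $[0,T]$, stays in $X^\delta$ and ends in $X_T^\delta$.
The elements of $\U^0$ are the \emph{admissible} controls.
For a running cost $\ell$ define
\[
J_\ell(u)=\int_0^T\ell(t,x_u(t),u(t))\,dt+H(x_u(T)),
\]
with $J_\ell(u)=+\infty$ if $x_u$ blows up.
The given running cost is $h$, and $J=J_h$.
The problem to be solved is
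\begin{equation}
J^*=V(0),\qquad\text{where}\quad V(\delta)=\inf_{u\in\U^\delta}J(u). \tag{$OCP$}
\end{equation}
Its set of optimal controls is denoted by $\Opt$.

\begin{assum}
\label{as:poly}
The functions $f,g,h,H,h_{X_i},h_{T_i}$ are polynomials, and $h_{X_1}=h_{T_1}=R_0-|x|^2$ for some $R_0\in\R$.
\end{assum}

\begin{assum}
\label{as:conv}
An admissible control exists, and $h(t,x,\cdot)$ is convex on $U$ for all $(t,x)\in[0,T]\times X$.
\end{assum}

Both assumptions are in force from now on.
For compact $X$ and $X_T$ the ball constraint can always be added.
It supplies the Archimedean condition of Putinar's theorem, which the analysis in \cite{zmv} also needs.

\subsection{Liouville's Equation}

Let $\LF v=\partial_tv+F\cdot\nabla_xv$.
For $u\in\U^\delta$, let $\mu$ be the image of Lebesgue measure on $[0,T]$ under $t\mapsto(t,x_u(t),u(t))$, and let $\mu_T$ be the unit mass at $x_u(T)$.
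These measures live on $[0,T]\times X^\delta\times U$ and $X_T^\delta$.
They satisfy $J_\ell(u)=\int\ell\,d\mu+\int H\,d\mu_T$ and, by the chain rule,
\begin{equation}
\label{eq:liou}
v(0,x_0)+\int\LF v\,d\mu=\int v(T,\cdot)\,d\mu_T
\end{equation}
for all $v\in C^1$.

\section{Infinite Dimensional Problem}
\label{sec:inf}

This section identifies the optimal control that our method converges to.
We start with a standard compactness property.

\begin{lem}
\label{lem:compact}
Let $u_k\in\U^{\delta_k}$ with $\delta_k\to0$.
Along a subsequence, $u_k$ converges weakly to some $u\in\U^0$, $x_{u_k}\to x_u$ uniformly, and $J(u)\le\liminf J(u_k)$.
In particular, $\Opt$ is nonempty and weakly compact, and $V(\delta)\to J^*$ as $\delta\downarrow0$.
\end{lem}

\begin{proof}
The trajectories are uniformly bounded by Assumption \ref{as:poly}, hence equi-Lipschitz.
Take a subsequence with $x_{u_k}\to x$ uniformly and $u_k\to u$ weakly.
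Since $U$ is closed and convex, $u$ is a control.
Since $F$ is affine in $u$, the integral equation passes to the limit.
Thus $x=x_u$ and $u\in\U^0$.
Replacing $x_{u_k}$ by $x$ changes $J(u_k)$ by $o(1)$.
The functional $u'\mapsto\int_0^Th(t,x,u')\,dt$ is convex and continuous on the set of controls, so it is weakly lower semicontinuous.
The last statements follow by taking minimizing sequences.
\end{proof}

To choose among the optimal controls, draw independent standard Gaussian vectors $\gamma_0,\gamma_1,\dots$ in $\R^m$ and set
\begin{equation}
\label{eq:w}
w(t)=\sum_{i\ge0}\gamma_i\frac{t^i}{i!},\qquad w_k(t)=\sum_{0\le i\le k^{1/3}}\gamma_i\frac{t^i}{i!}.
\end{equation}
Then $\E\|w\|_2^2<\infty$, and almost surely $|\gamma_i|=O(i)$.
Hence, almost surely, $w_k\to w$ in $C^1$ on each bounded interval, with error $o(1/k)$.

\begin{lem}
\label{lem:near}
For almost every $w$ the following hold.
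\begin{enumerate}[(i)]
\item There is exactly one point $u^w\in\Opt$ nearest to $w$ in $L^2$.
\item Suppose $u_k\in\U^{\delta_k}$, $\delta_k\to0$, $\limsup J(u_k)\le J^*$ and $\limsup\|u_k-w\|_2\le\|u^w-w\|_2$.
Then $u_k\to u^w$ in $L^q$ for all $q<\infty$, $x_{u_k}\to x_{u^w}$ uniformly, and $J(u_k)\to J^*$.
\end{enumerate}
\end{lem}

\begin{proof}
(i) The function $\Psi(w)=\min_{u\in\Opt}\{\|u\|_2^2-2(u,w)\}$ is concave and Lipschitz on $L^2$.
The minimum is attained by weak compactness, and the minimizers are the nearest points.
Let $\phi$ be $t^i/i!$ times a coordinate vector of $\R^m$.
A concave function of one variable is differentiable outside a countable set.
Conditioning on all the other Gaussian coefficients therefore shows that $s\mapsto\Psi(w+s\phi)$ is almost surely differentiable at $0$.
Every nearest point $u$ satisfies $\Psi(w+s\phi)\le\Psi(w)-2s(u,\phi)$ for all $s$, so this derivative equals $-2(u,\phi)$.
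There are countably many such $\phi$, and their span is dense.
Hence $u$ is unique.

(ii) By Lemma \ref{lem:compact}, each weak cluster point $u$ lies in $\Opt$.
It satisfies $\|u-w\|_2\le\|u^w-w\|_2$, so $u=u^w$.
Thus $u_k-w$ converges weakly to $u^w-w$ and the norms converge, which gives convergence in $L^2$.
The other claims follow from the boundedness of $U$ and Lemma \ref{lem:compact}.
\end{proof}

The next lemma controls the dependence of optimal values on the constraint level.

\begin{lem}
\label{lem:dim}
Let $\Theta$ be a real nonincreasing function on an open interval $\Lambda$.
For all $\lambda\in\Lambda$ outside a set of Hausdorff dimension zero, there is $\theta>0$ such that $\Theta(\lambda-\beta)-\Theta(\lambda+\beta)=O(\beta^\theta)$ as $\beta\downarrow0$.
\end{lem}

\begin{proof}
Let $Z$ be the part of the exceptional set in a compact subinterval, and fix $\theta>0$.
Each $\lambda\in Z$ is the center of arbitrarily short closed intervals of radius $\beta$ with $\beta^\theta\le\Theta(\lambda-\beta)-\Theta(\lambda+\beta)$.
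Vitali's covering lemma gives a disjoint family of such intervals, all as short as we wish, whose fivefold dilates cover $Z$.
The sum of $\beta^\theta$ over this family is at most the variation of $\Theta$ on a fixed compact interval.
So $Z$ has finite $\theta$-dimensional measure for every $\theta>0$.
\end{proof}

\section{Numerical Implementation}
\label{sec:num}

This section defines the SDPs, turns their feasible points into controls, and proves convergence.

\subsection{LMI Relaxations}

Let $N=1+n+m$, and denote the indeterminates by $z=(\tau,x,u)\in\R^N$, where $\tau$ is time.
For a polynomial running cost $\ell$, the relaxation of order $k$ is the following SDP in linear functionals $L$ on $\R_{2k}[z]$ and $L_T$ on $\R_{2k}[x]$:
\begin{align}
\inf\quad & L(\ell)+L_T(H) \tag{$P_k^\delta$}\\
\text{s.t.}\quad & v(0,x_0)+L(\LF v)=L_T(v(T,\cdot))\qquad\text{for all } v\in\R_{2k-\deg F}[\tau,x],\nonumber\\
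& L\ge0\ \text{ on }\ Q_{2k}\big(\tau(T-\tau),\,(h_{X_i}+\delta)_i,\,(1-u_j^2)_j\big),\nonumber\\
& L_T\ge0\ \text{ on }\ Q_{2k}\big((h_{T_i}+\delta)_i\big).\nonumber
\end{align}
Its value for $\ell=h$ and $\delta=0$ is $p_k^*$.
By \eqref{eq:liou}, $p_k^*\le J^*$.

\begin{rem}
The SDP of \cite{zmv} has further blocks, which represent the $(t,x)$-marginals of $\mu$, of $u_j^\pm\mu$ and of $(1-|u_j|)\mu$.
We use only two properties of the relaxation.
Its feasible points satisfy the constraints above, and nonnegative measures with the correct supports that satisfy \eqref{eq:liou} for $\deg v\le2k$ give a feasible point.
All our results therefore apply to that SDP as well.
\end{rem}

Until the end of Section \ref{sec:extract}, $\delta\in[-1,0]$, the pair $(L,L_T)$ is feasible for $(P_k^\delta)$, and $k$ is large.
The constants and the threshold on $k$ depend only on $f,g,H,T$ and the constraint polynomials.
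They do not depend on $\delta$, on $(L,L_T)$, on $\ell$, or on $x_0\in X$.
Fix $R\ge\max\{1,T\}$ with $R^2\ge R_0$.

\begin{lem}
\label{lem:crude}
If $\deg\varphi\le k$, then $|L(\varphi)|\le Ck^N\max_{[-R,R]^N}|\varphi|$.
The same bound holds for $L_T$.
\end{lem}

\begin{proof}
The test functions $1$ and $\tau$ give $L_T(1)=1$ and $L(1)=T$.
Each $R^2-z_i^2$ lies in $Q_2$; for the time variable use $T^2-\tau^2=(T-\tau)^2+2\tau(T-\tau)$.
Let $P=\prod_i\Ch_{d_i}(z_i/R)$ with $\sum_i d_i\le k$.
The polynomial $1-\Ch_d(s)^2$ is $1-s^2$ times a square, so telescoping gives $1-P^2\in Q_{2k}$.
Then $2(1\pm P)=(1-P^2)+(1\pm P)^2\in Q_{2k}$, and so $|L(P)|\le T$.
The Chebyshev expansion of $\varphi$ has at most $(k+1)^N$ terms, with coefficients bounded by $2^N\max|\varphi|$.
The proof for $L_T$ is the same.
\end{proof}

\subsection{Smoothing of Feasible Points}

Put $B=[-R-2,R+2]$, $A=2R+4$ and $\omega=k^{-8}$.
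Let $p=\lceil(N+8)\log k\rceil$, let $r$ be the largest odd integer not exceeding $k/(4Np)$, and let $\eta=eA/r$.
Thus $\eta$ has exact order $\log k/k$.
Define the even polynomial
\[
K(s)=c_k\left(\frac{\Ch_r(s/A)}{rs/A}\right)^{2p},\qquad\text{with $c_k$ chosen so that }\int_{-\eta}^{\eta}K=1 .
\]
It is a square of degree at most $k/(2N)$.
For $s=A\sin\vartheta$, the fraction has modulus $|\sin r\vartheta|/(r|\sin\vartheta|)\le\min\{1,\eta/(e|s|)\}$.
For $|s|\le A/k$, this modulus is at least $1-r^2\vartheta^2/6\ge1-1/(4p)$, so that $K\ge c_k/2$ there.
It follows that $c_k\le k$, and
\begin{equation}
\label{eq:K}
0\le K(s)\le k,\qquad (|s|/\eta)^{2p}K(s)\le ke^{-2p}\qquad(|s|\le A).
\end{equation}
The choice of $p$ ensures that $k^{2N}e^{-2p}\le\omega^2$.

For $\zeta=(t,y,u')\in B^N$, let $K_\zeta(z)=\prod_{i=1}^NK(z_i-\zeta_i)$.
Define $K_{t,y}(\tau,x)$ and $K_y(x)$ in the same way, using only the indicated coordinates.
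All three are squares of degree at most $k/2$.
Let $\lip\varphi$ be the maximum of $|\varphi|$ on $B^N$ plus its Lipschitz constant there with respect to $|\cdot|_\infty$.
The key estimate says that, after multiplication by $K_\zeta$, the functional $L$ acts almost as a multiple of evaluation at $\zeta$.

\begin{lem}
\label{lem:local}
If $\deg\varphi\le\sqrt k$ and $\zeta\in B^N$, then
\begin{equation}
\label{eq:local}
|L(\varphi K_\zeta)-\varphi(\zeta)L(K_\zeta)|\le\eta\lip\varphi\,\big(L(K_\zeta)+\omega\big).
\end{equation}
There is a constant $C_0\ge1$ such that, with $\eta_1=C_0\eta$, we have $L(K_\zeta)\le\omega$ unless
\[
\zeta\in(-\eta_1,T+\eta_1)\times X^{\delta+\eta_1}\times[-1-\eta_1,1+\eta_1]^m .
\]
Likewise, \eqref{eq:local} holds for $L_T$ and $K_y$, and $L_T(K_y)\le\omega$ for $y\in B^n\setminus X_T^{\delta+\eta_1}$.
\end{lem}

\begin{proof}
We may assume $\varphi\ne0$.
Let $\psi=(\varphi-\varphi(\zeta))/(\eta\lip\varphi)$.
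The univariate polynomials $1\pm s+s^{2p}$ are nonnegative, hence sums of squares.
So $(1\pm\psi+\psi^{2p})K_\zeta$ is a sum of squares, of degree at most $2p\sqrt k+k/2\le k$.
This gives
\[
|L(\psi K_\zeta)|\le L(K_\zeta)+L(\psi^{2p}K_\zeta).
\]
On $B^N$ we have $|\psi(z)|\le|z-\zeta|_\infty/\eta$, and so $\psi^{2p}K_\zeta\le k^Ne^{-2p}$ by \eqref{eq:K}.
Lemma \ref{lem:crude} yields $L(\psi^{2p}K_\zeta)\le C\omega^2\le\omega$, which proves \eqref{eq:local}.

Now let $\varphi$ be one of $h_{X_i}+\delta$, $\tau$, $T-\tau$ and $1\pm u_j$.
The first is a generator and the others lie in $Q_2$, so $L(\varphi K_\zeta)\ge0$.
Take $C_0\ge2\lip\varphi$ for all these $\varphi$ and all $\delta\in[-1,0]$.
If $\varphi(\zeta)\le-\eta_1$, then \eqref{eq:local} gives $2L(K_\zeta)\le L(K_\zeta)+\omega$.
The same arguments apply to $L_T$ and $h_{T_i}+\delta$.
\end{proof}

Define the following functions of $(t,y)\in B^{1+n}$:
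\[
\sm\varphi=L(\varphi K_{t,y}),\qquad \rho=\sm1\ge0,\qquad \rho_T=L_T(K_y)\ge0,\qquad \kappa=\Pi\Big(\frac{\sm u}{\rho+\omega}\Big)\in U .
\]

\begin{lem}
\label{lem:smooth}
Let $\varphi$ and $\ell$ have degree at most $\sqrt k$.
\begin{enumerate}[(i)]
\item $\rho\le C\omega$ outside $(-\eta_1,T+\eta_1)\times X^{\delta+\eta_1}$, and $|\sm\varphi|\le C\lip\varphi(\rho+\omega)$ on $B^{1+n}$.
\item $\int_{B^{1+n}}\sm\varphi=L(\varphi)+O(\omega\lip\varphi)$ and $\int_{B^n}H\rho_T=L_T(H)+O(\eta)$.
\item $|\sm F-\rho F(t,y,\kappa)|\le C(\eta\rho+\omega)$ on $B^{1+n}$.
\item If $\ell(t,y,\cdot)$ is convex on $U$ for $(t,y)\in[0,T]\times X^{\delta+\eta_1}$, then on $[0,T]\times B^n$
\[
\rho\,\ell(t,y,\kappa)\le\sm\ell+C\lip\ell(\eta\rho+\omega).
\]
\end{enumerate}
\end{lem}

\begin{proof}
By \eqref{eq:K}, $\int_BK(s-s')\,ds'=1+O(ke^{-2p})$ for $|s|\le R$.
Integrating one of our product kernels over $B$ in some of its parameters therefore deletes the corresponding factors.
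The error is a polynomial of degree at most $k/2$ that is $O(k^Ne^{-2p})$ on $[-R,R]^N$.
Lemma \ref{lem:crude} now gives the first part of (ii), together with
\[
\int_{B^m}L(\varphi K_{(t,y,u')})\,du'=\sm\varphi+O(\omega\lip\varphi),\qquad
\int_{B^n}L_T(HK_y)\,dy=L_T(H)+O(\omega),
\]
and $\int_{B^n}\rho_T=1+O(\omega)$.
The second part of (ii) follows from \eqref{eq:local} for $L_T$.
The first part of (i) follows from the first displayed identity, with $\varphi=1$, and Lemma \ref{lem:local}.

Fix $(t,y)$.
The nonnegative measure $L(K_{(t,y,u')})\,du'$ on $B^m$ has mass $\rho+O(\omega)$.
Let $\nu$ be its image under $\Pi$, normalized to a probability measure on $U$; if the mass is zero, take any such measure.
Insert \eqref{eq:local} into the first displayed identity, and then replace $\varphi(t,y,u')$ by $\varphi(t,y,\Pi u')$.
By Lemma \ref{lem:local}, $|u'-\Pi u'|_\infty\le\eta_1$ wherever the density exceeds $\omega$.
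We obtain
\begin{equation}
\label{eq:dis}
\Big|\sm\varphi-\rho\int_U\varphi(t,y,u')\,d\nu(u')\Big|\le C\lip\varphi(\eta\rho+\omega),
\end{equation}
which completes (i).

Let $\bar u\in U$ be the mean of $\nu$.
Since $\Pi$ is nonexpansive, \eqref{eq:dis} with $\varphi=u_j$ gives $(\rho+\omega)|\kappa-\bar u|\le C(\eta\rho+\omega)$.
Part (iii) follows from \eqref{eq:dis}, because $F$ is affine in $u$.
For $y\in X^{\delta+\eta_1}$, part (iv) follows from \eqref{eq:dis} and Jensen's inequality for $\nu$.
For other $y$ it follows from (i).
\end{proof}

\subsection{Control Extraction}
\label{sec:extract}

We need a way to replace a control by a polynomial without leaving $U$, and we use Jackson's kernel on the sphere.
Let $(\xi,\xi')$ be a random pair of unit vectors in $\R^3$ with angle $\vartheta$ between them, whose joint density is proportional to
\[
\big(\sin(d\vartheta/2)/\sin(\vartheta/2)\big)^4,\qquad d=\lfloor k/2\rfloor .
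\]
This is a polynomial of degree at most $k$ in $\xi\cdot\xi'$.
It is at most $C\min\{d,1/\vartheta\}^4$, and it is at least $cd^4$ for $\vartheta\le1/d$.
Integration against $\sin\vartheta\,d\vartheta$ gives $\E\vartheta\le C/k$.
Set $t_1=T(1+\xi_3)/2$ and $t_2=T(1+\xi_3')/2$.
By rotation invariance, $t_1$ and $t_2$ are uniform on $[0,T]$, and $\vartheta$ is independent of $t_1$.
Since $|t_1-t_2|\le T\vartheta$, for every $t$ we have
\begin{equation}
\label{eq:jack}
\E|t_1-t_2|\le C/k,\qquad \Prob(t\text{ lies between }t_1\text{ and }t_2)\le\Prob(|t_1-t|\le T\vartheta)\le C/k .
\end{equation}
For a control $u$, the function $\E[u(t_2)\mid\xi]$ is a polynomial of degree at most $k$ on the sphere, and it is invariant under rotations about the third axis.
It is therefore a polynomial $(S_ku)(t_1)$ of degree at most $k$.
Being an average, $S_ku$ maps $[0,T]$ into $U$.

Fix a smooth $\chi:\R^n\to[0,1]$ that equals $1$ on $[-R-1,R+1]^n$ and is supported in the interior of $B^n$.
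For $t\in I=[-\eta_1,T+\eta_1]$ define
\[
a(t)=\int_t^{T+\eta_1}K,\qquad
\sigma(t,y)=a(t)K_y(x_0)+\rho(t,y)+a(T-t)\rho_T(y),\qquad
b=\frac{\chi\sm F}{\chi\sigma+\omega}.
\]
The first and last terms of $\sigma$ represent mass that has not yet started and mass that has already arrived.
Since $\sigma\ge0$, the field $b$ is smooth, and its flow preserves $B^n$.
Given a running cost $\ell$, the \emph{extracted control} is computed as follows.
\begin{enumerate}
\item Draw $Y(-\eta_1)-x_0$ with independent coordinates, each of density $K$ on $[-\eta,\eta]$.
\item Solve $\dot Y=b(t,Y)$ on $I$.
Put $\tilde u(t)=\kappa(t,Y(t))$ on $[0,T]$, and let $\hat u=S_k\tilde u$.
\item Repeat independently $k^2$ times, and return a candidate $\hat u$ with the least value of $J_\ell$.
\end{enumerate}
The result is a polynomial of degree at most $k$ that maps $[0,T]$ into $U$.

\begin{thm}
\label{thm:round}
There are $C_*$ and $k_0$, depending only on $f,g,H,T$ and the constraint polynomials, such that the following holds with $\varepsilon_k=C_*\log k/k$.
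Let $k\ge k_0$ and $\delta\in[-1,0]$, and let $(L,L_T)$ be feasible for $(P_k^\delta)$.
Let $\ell$ be a polynomial of degree at most $\sqrt k$ that is convex in $u\in U$ for $(t,x)\in[0,T]\times X^{\delta+\varepsilon_k}$.
Then, with probability at least $1-k^{-2}$, the extracted control $\hat u$ satisfies
\[
\hat u\in\U^{\delta+\varepsilon_k}\qquad\text{and}\qquad J_\ell(\hat u)\le L(\ell)+L_T(H)+(1+\lip\ell)\,\varepsilon_k .
\]
\end{thm}

\begin{proof}
We first identify the law of $Y(t)$, then compare $Y$ with a true trajectory, and finally estimate the cost.
Steps 1--4 concern a single sample.
We write $M=1+\lip\ell$, and we take $C_*$ large enough that $\varepsilon_k\ge\eta_1$.

\emph{Step 1: the law of $Y(t)$.}
The equality constraint of $(P_k^\delta)$ with $v=K_{t,y}$ reads
\[
\partial_t\rho+\dv_y\sm F=K(t)K_y(x_0)-K(T-t)\rho_T .
\]
Since $a'=-K$, this says that $\partial_t\sigma+\dv_y\sm F=0$.
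The sets $X^{\delta+\eta_1}$ and $X_T^{\delta+\eta_1}$ lie in $(-R-1,R+1)^n$.
Outside this cube, $\sigma$ and $\sm F$ are $O(\omega)$, by \eqref{eq:K} and Lemmas \ref{lem:local} and \ref{lem:smooth}(i).
Hence $\tilde\sigma=\chi\sigma+\omega$ satisfies, on $I\times B^n$,
\[
\tilde\sigma=\sigma+O(\omega),\qquad \partial_t\tilde\sigma+\dv_y(\tilde\sigma b)=\nabla\chi\cdot\sm F=O(\omega).
\]
Next, $a(-\eta_1)=1+O(ke^{-2p})$, and $a(t)=O(ke^{-2p})$ for $t\ge\eta_1$.
Also $K_y(x_0)\le k^n$, and $\rho_T\le Ck^{N+n}$ by Lemma \ref{lem:crude}.
Together with Lemma \ref{lem:smooth}(i), this gives, uniformly on $B^n$,
\begin{equation}
\label{eq:three}
\tilde\sigma(t,y)=O(\omega)+
\begin{cases}
K_y(x_0), & t=-\eta_1,\\
\rho(t,y), & t\in I_0:=[\eta_1,T-\eta_1],\\
\rho_T(y), & t=T+\eta_1 .
\end{cases}
\end{equation}

Let $\pi_t$ be the density of $Y(t)$.
Let $\Phi_t$ be the flow of $b$ from time $-\eta_1$, and let $D_t$ be its Jacobian determinant.
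The product $(\pi_t\circ\Phi_t)D_t$ is constant in $t$, whereas
\[
\frac{d}{dt}\big[\tilde\sigma(t,\Phi_t)D_t\big]=(\nabla\chi\cdot\sm F)(t,\Phi_t)\,D_t .
\]
At $t=-\eta_1$, the $L^1(B^n)$ distance between $\pi_t$ and $\tilde\sigma(t,\cdot)$ is $O(\omega)$, by \eqref{eq:K} and \eqref{eq:three}.
Integrating and changing variables, we obtain
\begin{equation}
\label{eq:law}
\|\pi_t-\tilde\sigma(t,\cdot)\|_{L^1(B^n)}\le C\omega\qquad(t\in I).
\end{equation}
No bound on the derivatives of $b$ is used here.
Since $\rho\le\sigma$, it also follows that $\int_{B^n}\rho(t,y)\,dy\le2$ for $t\in I$.

\emph{Step 2: good times.}
Lemma \ref{lem:smooth}(i) gives $|\chi\sm F|\le C(\chi\rho+\omega)$.
Thus $|b|\le C$, and $Y$ is $C$-Lipschitz.
Call a time $t$ \emph{good} if $t\in I_0$ and $\rho(t,Y(t))\ge k\omega$.
At a good time, Lemma \ref{lem:smooth}(i),(iii) and \eqref{eq:three} give
\begin{equation}
\label{eq:good}
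Y(t)\in X^{\delta+\eta_1},\qquad |\dot Y(t)-F(t,Y(t),\tilde u(t))|\le C(\eta+1/k)\le C\eta .
\end{equation}
By \eqref{eq:three} and \eqref{eq:law}, a given $t\in I_0$ fails to be good with probability at most $Ck\omega$.
By Markov's inequality, the set of such times has measure greater than $\eta_1$ with probability at most $Ck^2\omega$.
By \eqref{eq:three}, \eqref{eq:law} and Lemma \ref{lem:local}, $Y(T+\eta_1)\notin X_T^{\delta+\eta_1}$ with probability at most $C\omega$.
Let $G$ be the event that neither of these happens.
Then $\Prob(G)\ge1-k^{-5}$.
On $G$, the times in $I$ that are not good have measure at most $5\eta_1$.

\emph{Step 3: the true trajectory.}
Suppose that $G$ occurs.
By \eqref{eq:good} and the bound on $b$,
\begin{equation}
\label{eq:int}
Y(t)=x_0+\int_0^tF(s,Y(s),\tilde u(s))\,ds+O(\eta)\qquad(0\le t\le T).
\end{equation}
Let $\psi_t(s)=g(s,Y(s))\mathbf 1_{\{s\le t\}}$.
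Taking the expectation over $(t_1,t_2)$ only, we get from \eqref{eq:jack}
\[
\int_0^T\psi_t\,(\hat u-\tilde u)\,ds=T\,\E\big[(\psi_t(t_1)-\psi_t(t_2))\,\tilde u(t_2)\big]=O(1/k).
\]
So \eqref{eq:int} also holds with $\hat u$ in place of $\tilde u$.
Gronwall's inequality gives $|x_{\hat u}-Y|\le C\eta$ as long as $x_{\hat u}$ stays within distance $1$ of $B^n$.
Therefore $x_{\hat u}$ exists on $[0,T]$ and satisfies this bound throughout.
Every $t\in[0,T]$ is within $6\eta_1$ of a good time, so $x_{\hat u}(t)$ is within $C\eta$ of $X^{\delta+\eta_1}$, and in particular it lies in $B^n$.
Moreover, $|x_{\hat u}(T)-Y(T+\eta_1)|\le C\eta$.
Hence $\hat u\in\U^{\delta+\varepsilon_k}$ if $C_*$ is large enough.

\emph{Step 4: the cost.}
Let
\[
W=\int_0^T\ell(t,Y(t),\tilde u(t))\,dt+H(Y(T+\eta_1)).
\]
For every sample, $|W|\le CM$.
On $G$, Jensen's inequality gives $\int_0^T\ell(t,x_{\hat u},\hat u)\,dt\le T\,\E\,\ell(t_1,x_{\hat u}(t_1),\tilde u(t_2))$, the expectation again being over $(t_1,t_2)$.
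By Step 3 and \eqref{eq:jack}, replacing $(t_1,x_{\hat u}(t_1))$ by $(t_2,Y(t_2))$ costs at most $CM\eta$.
Thus
\begin{equation}
\label{eq:JW}
J_\ell(\hat u)\le W+CM\eta\qquad\text{on }G .
\end{equation}
Now average over the sample.
By \eqref{eq:three}, \eqref{eq:law} and Lemma \ref{lem:smooth}(iv),(ii),
\[
\E W\le\int_{I_0\times B^n}\rho\,\ell(t,y,\kappa)+\int_{B^n}H\rho_T+CM\eta
\le\int_{I_0\times B^n}\sm\ell+L_T(H)+CM\eta .
\]
The set $I\setminus I_0$ has measure $4\eta_1$, and $\int\rho\,dy\le2$ on it.
Outside $I$ we have $\rho\le C\omega$.
By Lemma \ref{lem:smooth}(i), extending the last integral to $B^{1+n}$ changes it by at most $CM\eta$.
Lemma \ref{lem:smooth}(ii) then gives
\begin{equation}
\label{eq:EW}
\E W\le L(\ell)+L_T(H)+CM\eta .
\end{equation}

\emph{Step 5: sampling.}
Let $P_0=\Prob(W\le\E W+M\eta)$.
Then $0=\E(W-\E W)\ge-CMP_0+M\eta(1-P_0)$, so $P_0\ge c\eta\ge1/k$.
With probability at least $1-k^{-3}-e^{-k}\ge1-k^{-2}$, all $k^2$ samples lie in $G$ and one of them has $W\le\E W+M\eta$.
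The theorem follows from Step 3, \eqref{eq:JW} and \eqref{eq:EW}.
\end{proof}

\subsection{Convergence of Relaxed Problems}

For $k\ge2$ put $j_k=\lfloor\log_2k\rfloor$ and $\beta_k=j_k^2\,2^{-j_k}$.
Then $\beta_k\to0$ and $\varepsilon_k=o(\beta_k)$.
Given weights $\alpha_k>0$ and offsets $\delta_k\le0$, the \emph{regularized scheme} is the following.
Draw $w$ once, as in \eqref{eq:w}.
For each $k$, set
\[
\ell_k(t,x,u)=h(t,x,u)+\alpha_k|u-w_k(t)|^2 .
\]
Choose any feasible point of $(P_k^{\delta_k})$ with cost $\ell_k$ whose objective is within $1/k$ of the infimum, and let $u_k$ be the control extracted from it with $\ell=\ell_k$.
In the theorems below, such a point exists for all large $k$, by \eqref{eq:liou} and Lemma \ref{lem:crude}.
``Almost surely'' means for almost every $w$, for any choice of these points, and with probability one over the samples.
We can now state the main result.

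\begin{thm}
\label{thm:main}
Let Assumptions \ref{as:poly} and \ref{as:conv} hold.
Run the regularized scheme with $\delta_k=0$ and with weights that satisfy $\alpha_k\to0$ and $\alpha_k\ge1/j_k$.
Almost surely:
\begin{enumerate}[(i)]
\item $u_k\in\U^{\varepsilon_k}$ for all large $k$, and $J(u_k)\to J^*$.
Every subsequence has a further subsequence that converges weakly to an optimal control, with uniform convergence of the trajectories.
That convergence is strong in $L^q$, $q<\infty$, if $h(t,x,\cdot)$ is strictly convex on $U$ for all $(t,x)\in[0,T]\times X$, or if the limit takes its values in the vertices of $U$.
\item If in addition
\begin{equation}
\label{eq:slow}
J^*-V(\beta_k)=o(\alpha_k),
\end{equation}
then the whole sequence $u_k$ converges to the optimal control $u^w$ in $L^q$ for every $q<\infty$, and $x_{u_k}\to x_{u^w}$ uniformly.
\end{enumerate}
Weights that satisfy all these conditions exist for every problem.
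The weights $\alpha_k=1/j_k$ satisfy them whenever $J^*-V(\delta)=o(1/\log(1/\delta))$ as $\delta\downarrow0$.
\end{thm}

\begin{proof}
The {\L}ojasiewicz inequality \cite[Corollary 2.6.7]{bcr}, applied on the compact semi-algebraic set $X^1$, gives $C,\theta>0$ such that $\dist(x,X)\le C\delta^\theta$ for all $x\in X^\delta$ and $\delta\in[0,1]$.
Hence $\nabla_u^2h\succeq-C\varepsilon_k^\theta\,\mathrm{Id}$ on $[0,T]\times X^{\varepsilon_k}\times U$.
Since $\alpha_k\ge1/j_k$, the cost $\ell_k$ is convex in $u$ on this set for large $k$.
Also $\deg\ell_k\le\sqrt k$ for large $k$, and $\sup_k\lip{\ell_k}<\infty$ for almost every $w$.
By the Borel--Cantelli lemma, the conclusion of Theorem \ref{thm:round} almost surely holds for all large $k$.
Define
\[
V_\alpha(\delta)=\inf_{u\in\U^\delta}\big\{J(u)+\alpha\|u-w\|_2^2\big\}.
\]
Every control in $\U^{\delta_k}$ gives a feasible point of the SDP, and $\|w-w_k\|_2=o(1/k)$.
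Therefore
\begin{equation}
\label{eq:key}
u_k\in\U^{\delta_k+\varepsilon_k},\qquad J(u_k)+\alpha_k\|u_k-w\|_2^2\le V_{\alpha_k}(\delta_k)+O(\varepsilon_k),
\end{equation}
where the constant may depend on $w$.
Furthermore,
\begin{equation}
\label{eq:comp}
V_{\alpha_k}(0)\le J^*+\alpha_k\|u^w-w\|_2^2 .
\end{equation}

(i) These two bounds give $\limsup J(u_k)\le J^*$.
Lemma \ref{lem:compact} then yields all the claims except strong convergence.
Let $u_k\to u\in\Opt$ weakly along a subsequence.
Since the costs and the trajectories converge,
\[
\int_0^T\big[h(t,x_u,u_k)-h(t,x_u,u)-\nabla_uh(t,x_u,u)\cdot(u_k-u)\big]\,dt\to0 .
\]
The integrand is nonnegative.
Under strict convexity, compactness shows that for each $s>0$ it has a positive lower bound, independent of $k$, where $|u_k-u|\ge s$.
So $u_k\to u$ in measure, and hence in $L^q$.
If instead $u$ takes its values in the vertices of $U$, then $\|u_k\|_2\le\|u\|_2$, and weak convergence implies strong convergence.

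(ii) For large $k$ we have $J(u_k)\ge V(\varepsilon_k)\ge V(\beta_k)$.
By \eqref{eq:key} and \eqref{eq:comp},
\[
\|u_k-w\|_2^2\le\|u^w-w\|_2^2+\frac{J^*-V(\beta_k)+O(\varepsilon_k)}{\alpha_k}=\|u^w-w\|_2^2+o(1),
\]
and Lemma \ref{lem:near}(ii) applies.

Finally, $V(\beta_k)\to J^*$ by Lemma \ref{lem:compact}.
So $\alpha_k=\max\{1/j_k,(J^*-V(\beta_k))^{1/2}\}$ meets all the conditions.
The last statement holds because $\log(1/\beta_k)$ has exact order $j_k$.
\end{proof}

\begin{rem}
If the optimal control $u^*$ is unique, part (i) gives $\int_0^Tv(t,x_{u_k})u_k\,dt\to\int_0^Tv(t,x_{u^*})u^*\,dt$ for all continuous $v$.
This is the type of convergence obtained in \cite{zmv}, here for the whole sequence and for the occupation measures of the trajectories actually produced.
Part (ii) allows several optima and a cost that is not strictly convex, and any H\"older bound $J^*-V(\delta)=O(\delta^\theta)$ permits the choice $\alpha_k=1/j_k$.
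We claim no rate for $\|u_k-u^w\|_2$.
\end{rem}

\subsection{Exact Admissibility}

Theorem \ref{thm:round} bounds the constraint residuals at every time, so a slight tightening of the SDP removes them.
Tightening could raise the optimal cost abruptly, but monotonicity makes this rare.
The \emph{problem at level $\lambda$} is $(OCP)$ with $h_{X_i}+\lambda$ and $h_{T_i}+\lambda$ in place of $h_{X_i}$ and $h_{T_i}$.

\begin{thm}
\label{thm:exact}
Let Assumption \ref{as:poly} hold, and let $\Lambda$ be an open interval of levels at which Assumption \ref{as:conv} holds.
Both statements refer to the problem at level $\lambda$.
\begin{enumerate}[(i)]
\item For all $\lambda\in\Lambda$ outside a set of Hausdorff dimension zero, the regularized scheme with $\alpha_k=1/j_k$ and $\delta_k=-\beta_k$ almost surely has the following properties.
The controls $u_k$ are admissible for all large $k$, $J(u_k)\to J^*$, and $u_k\to u^w$ in $L^q$ for every $q<\infty$.
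\item For Lebesgue almost every $\lambda\in\Lambda$ there is $C_\lambda$ such that the following holds for all large $k$.
Extract $\hat u$, with $\ell=h$, from a feasible point of $(P_k^{-\varepsilon_k})$ whose objective is within $1/k$ of the infimum.
With probability at least $1-k^{-2}$, the control $\hat u$ is admissible and
\[
p_k^*\le J^*\le J(\hat u)\le p_k^*+C_\lambda\frac{\log k}{k}.
\]
\end{enumerate}
\end{thm}

\begin{proof}
In this proof $V$ and $V_\alpha$ refer to the unshifted constraints, so that $J^*=V(\lambda)$.

(i) Each $V_{1/j}(\lambda)$ is nonincreasing in $\lambda$ and continuous in $w\in L^2$.
Its modulus is at most $C(1+\|w\|_2^2)$, uniformly in $j$ and locally uniformly in $\lambda\in\Lambda$.
So
\[
\Theta(\lambda)=\sum_{j\ge1}j^{-2}\,\E V_{1/j}(\lambda)
\]
is finite and nonincreasing.
Let $\lambda$ lie outside the exceptional set of Lemma \ref{lem:dim}.
For some $\theta>0$ and all large $j$,
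\[
\E\big[j\big(V_{1/j}(\lambda-j^22^{-j})-V_{1/j}(\lambda)\big)\big]\le Cj^3(j^22^{-j})^\theta .
\]
The random variables on the left are nonnegative, and the right side is summable.
Thus $V_{\alpha_k}(\lambda-\beta_k)-V_{\alpha_k}(\lambda)=o(\alpha_k)$ for almost every $w$.

For large $k$ we have $\lambda-\beta_k\in\Lambda$, so the tightened SDP is feasible, and \eqref{eq:key} holds at level $\lambda$ by the same argument as before.
Since $\varepsilon_k\le\beta_k$, the control $u_k$ is admissible, and so $J(u_k)\ge J^*$.
With \eqref{eq:comp} at level $\lambda$ we obtain
\[
J(u_k)+\alpha_k\|u_k-w\|_2^2\le J^*+\alpha_k\|u^w-w\|_2^2+o(\alpha_k).
\]
Lemma \ref{lem:near}(ii) completes the proof.

(ii) The monotone function $V$ is differentiable at almost every $\lambda$.
At such a point, $V(\lambda\pm\varepsilon_k)=J^*+O(\varepsilon_k)$.
Theorem \ref{thm:round} with $\delta=-\varepsilon_k$ shows that, with the stated probability, $\hat u$ is admissible and $J(\hat u)\le V(\lambda-\varepsilon_k)+C\varepsilon_k$.
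The same theorem applies with $\delta=0$ and $\ell=h$, because $\lambda+\varepsilon_k\in\Lambda$.
Applied to each feasible point, it gives $V(\lambda+\varepsilon_k)\le p_k^*+C\varepsilon_k$.
These bounds together prove the claim.
\end{proof}

\section{Examples}
\label{sec:ex}

We give two examples that mark the limits of the preceding results.
Both identify $\R^2$ with $\mathbb C$, and both write each equality constraint as a pair of inequalities.

\subsection{Planar Rotor}

Consider
\[
\dot x=iux,\qquad u\in[-1,1],\qquad T=4\pi,\qquad h=-u,\qquad H=0 .
\]
The set $X$ is defined by $4-|x|^2\ge0$, and $X_T$ by this inequality together with $x_1-1=0$ and $x_2=0$.
Assumptions \ref{as:poly} and \ref{as:conv} hold whenever $|x_0|=1$.

\begin{thm}
\label{thm:sharp}
There is $c_1>0$ such that, for every large $k$, some initial state $x_0$ with $|x_0|=1$ satisfies
\[
J(u)\ge p_k^*+k^{-1/2}\qquad\text{for all }u\in\U^{c_1\log k/k}.
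\]
Hence Theorem \ref{thm:round} is false for any sequence $\varepsilon_k=o(\log k/k)$ independent of $x_0$, whatever the extraction method.
\end{thm}

\begin{proof}
Let $a=c_1\log k/k$ and $x_0=e^{-2ia}$.
For $u\in\U^a$, the final angle $-2a+\int_0^Tu$ is within $\arcsin a<2a$ of a multiple of $2\pi$.
It is also at most $4\pi-2a$.
So it is at most $2\pi+2a$, and $J(u)\ge-2\pi-4a$.

Let $Z=[-1,-a]\cup[a,1]$.
Let $\epsilon\in(0,1/2]$ be the error of best uniform approximation of $\mathbf 1_{\{s>0\}}$ on $Z$ by $\R_{2k}[s]$.
By the Hahn--Banach theorem, some signed measure on $Z$ of total variation $1$ annihilates $\R_{2k}[s]$ and gives mass $\epsilon$ to $[a,1]$.
Doubling its positive and negative parts gives probability measures $\nu_1$ and $\nu_2$.
They have the same moments up to degree $2k$, and
\[
\nu_1([a,1])+\nu_2([-1,-a])=1+2\epsilon .
\]
For $s\in Z$ we define two arcs of the system.
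The first joins $x_0$ to $1$ during $[0,2\pi+a+s]$ and turns through the angle $2a+2\pi\mathbf 1_{\{s>0\}}$.
The second joins $1$ to $1$ during $[2\pi+a+s,4\pi]$ and turns through $2\pi\mathbf 1_{\{s<0\}}$.
Each is generated by a constant control in $[0,1]$.
Let $\mu$ be the $\nu_1$-average of the occupation measures of the first arcs plus the $\nu_2$-average of those of the second arcs.
Let $\mu_T$ be the unit mass at $1$.
The defect in \eqref{eq:liou} is $\int v(2\pi+a+s,1)\,d(\nu_1-\nu_2)(s)$, which vanishes when $\deg v\le2k$.
Therefore $p_k^*\le-2a-2\pi(1+2\epsilon)$, and
\begin{equation}
\label{eq:gap}
J(u)-p_k^*\ge4\pi\epsilon-2a\qquad(u\in\U^a).
\end{equation}

It remains to bound $\epsilon$ from below.
We use the Bernstein--Walsh inequality and the two-constants theorem; see \cite{rans}.
Let $P$ be a best approximant, so that $|P|\le2$ on $Z$.
The Bernstein--Walsh inequality gives $|P(z)|\le2e^{2k\Gamma(z)}$, where $\Gamma$ is the Green function of $\mathbb C\setminus Z$ with pole at infinity:
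\[
\Gamma(z)=\tfrac12\log\big|\psi+\sqrt{\psi^2-1}\big|,\qquad \psi=-1+\frac{2(z^2-a^2)}{1-a^2}.
\]
Thus $|P|\le2e^{Cka}$ for $|z|\le4a$.
Remove the slit $[-2a,-a]$, on which $|P|\le\epsilon$, from this disc.
By scaling, the harmonic measure $\theta\in(0,1)$ of the slit seen from $a$ is an absolute constant.
The two-constants theorem gives $1/2\le|P(a)|\le\epsilon^\theta(2e^{Cka})^{1-\theta}$.
Hence $\epsilon\ge ce^{-Cka}$, with absolute constants.
For small $c_1$ this is at least $ck^{-1/4}$, and \eqref{eq:gap} proves the theorem.
\end{proof}

\subsection{Quasi-Periodic System}

The second example is a family of problems with a parameter $a\in[0,1]$ and horizon $T=1$.
The inputs are $u_0\in[0,1]$ and $u_1,u_2,u_3\in[-3,3]^2\subset\mathbb C$.
The states are $s,y,q_0\in\R$ and $z_l,q_l\in\mathbb C$ for $l=1,2,3$.
They obey
\begin{gather*}
\dot s=-1,\qquad \dot y=u_0,\qquad \dot z_l=u_l,\qquad \dot q_0=tu_0-y,\\
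\dot q_1=s^2u_1-(i-2s)z_1,\qquad \dot q_2=s^2u_2-(ia-2s)z_2,\qquad \dot q_3=yu_3-(u_0+i)z_3 .
\end{gather*}
Initially $s=z_1=z_2=1$, and the other states vanish.
The set $X$ is defined by a ball of radius $10$ and by
\[
q_0=q_1=q_2=q_3=0,\qquad |z_1-s^2|^2+|z_2-s^2|^2\ge y^2s^6 .
\]
The target is $X_T=X\cap\{z_3=y\}$, and the costs are $h=0$ and $H=-y$.

A \emph{rule} assigns to each $k$ and $a$ a possibly random input $u^{k,a}\in L^1$.
We call the rule \emph{regular} if, for each $k$, the law of $u^{k,a}$ is weakly continuous in $a$ at all but countably many points.
For instance, a rule is regular if for each $k$ it returns a polynomial of bounded degree whose coefficients are semi-algebraic in $a$.
This covers any fixed finite sequence of linear algebra steps and SDPs with semi-algebraic data and tie-breaking.

\begin{thm}
\label{thm:no}
Each problem in this family satisfies Assumptions \ref{as:poly} and \ref{as:conv}, has a unique optimal control, and has an input matrix of full column rank.
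For every regular rule there is $a\in[0,1]$ such that $u^{k,a}$ does not converge in probability to the optimal control in $L^1$.
\end{thm}

\begin{proof}
The equations for $y$ and $z_l$ give the rank.
Along an admissible trajectory, the constraint $q_0=0$ forces $t\dot y=y$, so $y=ct$ for some $c\in[0,1]$.
Let $\vartheta=t/(1-t)$.
The constraints $q_1=q_2=0$ force $z_1=s^2e^{i\vartheta}$ and $z_2=s^2e^{ia\vartheta}$, and then $|u_1|,|u_2|\le\sqrt5$.
If $c=0$, the constraint $q_3=0$ forces $z_3=0$ and $u_3=0$.
If $c>0$, this constraint and the target force
\[
z_3=c\,t^{1+i/c},\qquad 1\le|u_3|=\sqrt{1+c^2}\le\sqrt2 .
\]
Since $ts=\vartheta/(1+\vartheta)^2$, the remaining state constraint holds exactly when $c\le c(a)$, where
\[
c(a)=\min\Big\{1,\ \inf_{\vartheta>0}\frac{(1+\vartheta)^2}{\vartheta}\big(|e^{i\vartheta}-1|^2+|e^{ia\vartheta}-1|^2\big)^{1/2}\Big\}.
\]
Conversely, these formulas define an admissible control for each $c\in[0,c(a)]$, and its cost is $-c$.
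The optimal control is therefore unique.
Its component $u_3$ vanishes if $c(a)=0$, and it has $L^1$ norm at least $1$ otherwise.

Let $\mathcal B$ be the set of badly approximable $a$, that is, those with $\inf_{j\ge1}j\dist(ja,\mathbb Z)>0$.
If $a\notin\mathcal B$, the points $\vartheta=2\pi j$ show that $c(a)=0$.
Now let $a\in\mathcal B$.
For $\vartheta\le\pi$ we have $|e^{i\vartheta}-1|\ge2\vartheta/\pi$.
For $\vartheta=2\pi(j+\xi)$, with $j\ge1$ and $|\xi|\le1/2$, we have
\[
|e^{i\vartheta}-1|+|e^{ia\vartheta}-1|\ge4\big(|\xi|+\dist(aj+a\xi,\mathbb Z)\big)\ge4\dist(aj,\mathbb Z)
\]
and $(1+\vartheta)^2/\vartheta\ge\pi j$.
So $c(a)>0$.

Suppose that a regular rule converges for every $a$.
Then the functions $\phi_k(a)=\E\min\{1,\|u_3^{k,a}\|_{L^1}\}$ converge pointwise to $\mathbf 1_{\mathcal B}$.
They are all continuous on a set $D\subset[0,1]$ with countable complement.
The set $D$ is a $G_\delta$, hence completely metrizable.
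By Baire's theorem, a pointwise limit of continuous real functions on $D$ has a point of continuity.
However, $\mathcal B$ consists of the irrationals with bounded partial quotients, so both $\mathcal B$ and its complement meet every interval in an uncountable set.
Both are therefore dense in $D$, and the restriction of $\mathbf 1_{\mathcal B}$ to $D$ is nowhere continuous.
This is a contradiction.
\end{proof}

\section{Conclusion}

Under Assumptions \ref{as:poly} and \ref{as:conv}, the moment relaxations yield polynomial controls whose costs converge to the optimum and whose constraint residuals are $O(\log k/k)$.
With a sufficiently slow random regularization, the whole sequence almost surely converges strongly to an optimal control, whether or not the optimum is unique.
At all interior feasible constraint levels outside a set of dimension zero, explicit parameters suffice and the controls are eventually admissible.
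The last example shows that a regular rule cannot converge strongly on every problem, so some hypothesis beyond uniqueness is unavoidable for such rules.

\end{document}
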